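# A Short Proof of the Monotone Conditional Complexity Bound on Future Prediction Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernov and Hutter bounded the loss that Solomonoff's predictor $M$ can still suffer after seeing a string $x$ drawn from a computable measure $\mu$. Their bound is the complexity of $\mu$ given $x$, in a version monotone in $x$, plus the complexity of the randomness deficiency of $x$. We give a short, complete proof. We start with all weight on $M$, and move weight to a multiple of $\mu$ only at strings where that multiple lies below $M$. Such a move creates no mass, and this one-step inequality replaces the main estimate of the original argument. The proof covers all three proposed definitions of the complexity and also gives a sharper bound.

## 1 Introduction

Suppose a sequence is drawn from an unknown computable measure $\mu$ and has to be predicted symbol by symbol. Solomonoff [Sol78] showed that the universal semimeasure $M$ does this with total expected error $O(K(\mu))$, where $K$ is prefix complexity. Once a string $x$ has been observed, one would like to pay only for the information about $\mu$ that $x$ has not yet revealed.

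Chernov and Hutter [CH05, Theorem 7] proved a bound of this kind:
$$
\log_2\frac{\mu(y|x)}{M(y|x)}\;\le\;K_*(\mu|x*)+K(\lceil d_\mu(x)\rceil)+O(1).
$$
Here $y$ is any continuation of $x$, $d_\mu$ is the randomness deficiency, and $K_*$ is a conditional complexity whose descriptions stay valid when the condition is extended. The weaker bound with $K(\mu)$ in place of $K_*(\mu|x*)$ is a form of deficiency conservation, which they trace to An. Muchnik and A. Shen.

The difficulty in their proof lies in an estimate of a double sum, over all environments and over an arbitrary prefix-free set of strings. It is stated without proof as Claim 10 of [CH05], and the argument is completed in the journal version with Schmidhuber [CHS07]. We know of no other proof of the theorem.

**What's new.** We keep the weighted sum of environments used in [CH05] and add one term to it: $M$ times the weight not yet used. The result is a semimeasure, as one sees by comparing a string with its one-symbol extensions. This check replaces the estimate over prefix-free sets, and it does not involve programs at all. Apart from enumerability and monotonicity, we need only the ordinary Kraft inequality for $K_*$ under one fixed condition.

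The added term has a precedent in the method of stopping and mixing capital processes; see Dawid et al. [DRS+11, Theorem 1 and formula (12)], who credit earlier uses going back to Levin. There the mixing weights are fixed in advance. Our observation is that the method still works with many environments and with weights that grow as data arrive.

**Contents.** Section 2 fixes notation and Section 3 states the theorem. Section 4 proves two elementary facts, and Section 5 proves the theorem. Section 6 compares the two proofs and records the sharper bound.

## 2 Notation & Definitions

**Strings.** Let $\mathcal X$ be a finite alphabet, $\mathcal X^*$ the set of finite strings over it, $\epsilon$ the empty string, and $\ell(x)$ the length of $x$. We write $x\sqsubseteq z$ if $x$ is a prefix of $z$, possibly equal to $z$. Programs are binary strings.

**Asymptotic notation.** The signs $\stackrel{+}{\le}$ and $\stackrel{\times}{\le}$ denote inequality up to an additive and a multiplicative constant. The constants may depend on the fixed reference machines and enumerations, but not on $\mu$, $x$ or $y$.

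**Enumerability.** A set is *enumerable* if an algorithm lists its elements. A nonnegative function is *enumerable* if it is the limit of a computable nondecreasing sequence of rational-valued functions. Finite products, countable sums and suprema of uniformly enumerable functions are enumerable.

**Semimeasures.** A function $\rho\ge0$ on $\mathcal X^*$ is a *semimeasure* if $\rho(\epsilon)\le1$ and $\sum_{a\in\mathcal X}\rho(za)\le\rho(z)$ for all $z$. It is a *measure* if equality holds throughout. For $\rho(x)>0$ put $\rho(y|x):=\rho(xy)/\rho(x)$.

We fix an effective list $(\mu^T)_{T\in\mathbb N}$ of all enumerable semimeasures. A *code* of $\mu$ is any $T$ with $\mu^T=\mu$. Solomonoff's $M$ is a positive enumerable semimeasure that is *universal*: for each enumerable semimeasure $\nu$ there is a constant $c$ with $\nu\le cM$ [ZL70].

**Complexity and deficiency.** About the prefix complexity of integers we use three standard facts [SUV17]: $2^{-K(d)}$ is enumerable, $\sum_{d\in\mathbb Z}2^{-K(d)}\le1$, and $K(d)\stackrel{+}{\le}K(d+1)$. For $\mu(x)>0$, the *randomness deficiency* of $x$ is
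$$
d_\mu(x):=\log_2\frac{M(x)}{\mu(x)}.
$$

## 3 The Posterior Bound

**Complexity monotone in conditions.** Fix an enumerable set $E$ of triples $\langle p,x,T\rangle$, read as "$p$ describes $T$ given $x$", with the following properties.

1. For given $p$ and $x$ there is at most one $T$ with $\langle p,x,T\rangle\in E$.
2. If $\langle p,x,T\rangle\in E$, $p\sqsubseteq p'$ and $x\sqsubseteq x'$, then $\langle p',x',T\rangle\in E$.

With the convention $\min\emptyset=\infty$, put
$$
K_*(T|x*):=\min\{\ell(p):\langle p,x,T\rangle\in E\}.
$$
Let $K_*(\mu|x*)$ be the minimum of $K_*(T|x*)$ over all codes $T$ of $\mu$. A bound in terms of this minimum implies the bound for each particular code.

Three choices of $E$ appear in [CH05]. The main definition uses an optimal *twice prefix* machine, which reads the program and the condition from two tapes without end markers. It corresponds to the set of triples $\langle p,x,T\rangle$ for which the machine halts with output $T$ after reading a prefix of $p$ and a prefix of $x$. The second choice is a set that is optimal among those satisfying 1, 2 and one further requirement. The third is optimal among those satisfying 1 and 2 alone. We allow any $E$, so all three are covered.

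**Theorem 1** (Chernov and Hutter). *For every computable measure $\mu$ and all $x,y\in\mathcal X^*$ with $\mu(x)>0$,*
$$
\log_2\frac{\mu(y|x)}{M(y|x)}\;\stackrel{+}{\le}\;K_*(\mu|x*)+K(\lceil d_\mu(x)\rceil).
$$

*Note.* The assumption $\mu(x)>0$ only ensures that both sides are defined. If $\mu(xy)=0$, the left side is $-\infty$.

## 4 Properties of $K_*$ and $M$

The first lemma contains all that we need to know about $K_*$.

**Lemma 2.** *The function $2^{-K_*(T|x*)}$ is enumerable and does not decrease when $x$ is extended. For each $x$, its sum over $T$ is at most $1$.*

*Proof.* The first two statements follow from the enumerability of $E$ and from property 2. Suppose that, given $x$, the program $p$ describes $T$ and an extension $p'$ of $p$ describes $T'$. By property 2, $p'$ also describes $T$, so $T=T'$ by property 1. Hence shortest descriptions of different $T$ are incomparable, and Kraft's inequality applies. ∎

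The second lemma is a standard construction, also used in [CH05, Section 7]. The semimeasure $\rho$ in it need not be enumerable.

**Lemma 3.** *If an enumerable function $f\ge0$ on $\mathcal X^*$ is bounded above by some semimeasure $\rho$, then $f\le cM$ for a constant $c$.*

*Proof.* Put $\nu_0:=0$ and $\nu_{n+1}(z):=\max\{f(z),\sum_a\nu_n(za)\}$. These functions are uniformly enumerable, and $\nu_n\le\nu_{n+1}\le\rho$ by induction. Their limit $\nu$ satisfies $\nu(\epsilon)\le1$ and $\nu(z)=\max\{f(z),\sum_a\nu(za)\}$. So $\nu$ is an enumerable semimeasure, and $f\le\nu\le cM$. ∎

## 5 Proof of Theorem 1

The idea is to form a convex combination of $M$ and the functions $2^d\mu^T$, with coefficients that change along the sequence. Weight passes from $M$ to $2^d\mu^T$ only at strings where $2^d\mu^T$ is known to be the smaller of the two.

**The weights.** For $i=(T,d)\in\mathbb N\times\mathbb Z$, put
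$$
\sigma_i:=2^d\mu^T,\qquad w_i(x):=2^{-K_*(T|x*)-K(d)}.
$$
As in [CH05], let $S_i$ be the set of strings $x$ such that
$$
2^d\Big(1-\sum_{v\in\mathcal X^{\ell(x)},\;v\ne x}\mu^T(v)\Big)<M(x).
$$
These sets are uniformly enumerable. The expression in parentheses is at least $\mu^T(x)$, with equality if $\mu^T$ is a measure. Therefore
$$
x\in S_i\;\Longrightarrow\;\sigma_i(x)<M(x),\qquad\text{and conversely if $\mu^T$ is a measure.}\tag{1}
$$
With the convention $\max\emptyset=0$, define
$$
\lambda_i(z):=\max\{w_i(x):x\sqsubseteq z,\ x\in S_i\},\qquad
f(z):=\sum_i\lambda_i(z)\,\sigma_i(z).
$$
By Lemma 2, $f$ is enumerable, and the total weight satisfies
$$
\Lambda(z):=\sum_i\lambda_i(z)\;\le\;\sum_i w_i(z)\;\le\;1.\tag{2}
$$

**Claim 4.** *The function $\rho:=f+(1-\Lambda)M$ is a semimeasure.*

*Proof.* All the series below have nonnegative terms. Let $z\in\mathcal X^*$ and $a\in\mathcal X$. The only prefix of $za$ that is not a prefix of $z$ is $za$ itself. So the increment $\delta_i:=\lambda_i(za)-\lambda_i(z)$ is nonnegative, and it is positive only if $za\in S_i$. By (1), $\delta_i\sigma_i(za)\le\delta_iM(za)$. Since $\sum_i\delta_i=\Lambda(za)-\Lambda(z)$, this gives
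$$
\rho(za)\;\le\;\sum_i\lambda_i(z)\,\sigma_i(za)+\big(1-\Lambda(z)\big)M(za).\tag{3}
$$
The coefficients on the right are nonnegative and independent of $a$, and $M$ and all $\mu^T$ are semimeasures. Summing (3) over $a$ therefore gives $\sum_a\rho(za)\le\rho(z)$. Likewise, $\lambda_i(\epsilon)>0$ only if $\epsilon\in S_i$, so $\rho(\epsilon)\le M(\epsilon)\le1$. ∎

**The bound.** We have $f\le\rho$ by (2), so Lemma 3 gives $f\stackrel{\times}{\le}M$. The constant is independent of $\mu$, $x$ and $y$, because $f$ is a single fixed function.

Now let $T$ be a code of $\mu$, and take $d:=\lceil d_\mu(x)\rceil-1$ and $i:=(T,d)$. Then
$$
\tfrac12M(x)\;\le\;2^d\mu(x)\;<\;M(x).
$$
By (1), $x\in S_i$, and so $\lambda_i(xy)\ge w_i(x)$. Hence
$$
M(xy)\;\stackrel{\times}{\ge}\;f(xy)\;\ge\;w_i(x)\,2^d\mu(xy)\;\ge\;\tfrac12\,w_i(x)\,M(x)\,\mu(y|x).\tag{4}
$$
Divide by $M(x)$, take logarithms, and minimize over the codes $T$. Since $K(d)\stackrel{+}{\le}K(\lceil d_\mu(x)\rceil)$, Theorem 1 follows. ∎

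## 6 Discussion

**Comparison with the original proof.** The sets $S_i$, the maxima $\lambda_i$, the construction in Lemma 3 and the final calculation (4) are adapted from [CH05]. The new step is Claim 4, which does the work of their Claim 10.

Their claim is in fact a special case of the same calculation. Fix $d$, take $w_{(T,d)}(x)=2^{-K_*(T|x*)}$, and set all other weights to zero. Then $f$ is their function $\tilde\nu_d$. It lies below the semimeasure $\rho$, so its sum over any prefix-free set is at most $1$.

Two further parts of the original argument are no longer needed. We do not construct a separate semimeasure for each $d$ and then mix them. We also do not assume the third requirement on $E$, so the theorem holds whether or not the three definitions of $K_*$ agree. This is a real concern, since for the analogous plain complexities the machine definition and the set definition differ [APS18, Theorem 8].

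**The role of monotonicity.** Monotonicity in the condition is used once, in (2). It guarantees that weights assigned at different prefixes of $z$ fit into one budget. With the ordinary conditional complexity $K(T|x)$ this step fails, and so does the theorem [CH05, Lemma 5].

**A sharper bound.** Inequality (4) holds for any enumerable weights $w_i(x)\ge0$ that do not decrease when $x$ is extended and satisfy $\sum_iw_i(x)\le1$, since nothing else about them was used. Encode pairs as natural numbers. By Lemma 2 we may take $w_i(x)=2^{-K_*(i|x*)}$, which gives the following.

**Corollary 5.** *If $T$ is a code of a computable measure $\mu$ and $\mu(x)>0$, then for all $y$,*
$$
\log_2\frac{\mu(y|x)}{M(y|x)}\;\stackrel{+}{\le}\;K_*\big((T,\lceil d_\mu(x)\rceil)\,\big|\,x*\big).
$$

Thus the observations may help to describe the deficiency as well as the environment. For an optimal twice prefix machine, this bound is at most $K_*(T|x*)+K(\lceil d_\mu(x)\rceil)+O(1)$, because the two programs can be concatenated.

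The gain can be unbounded. Let $x=0^n10^k1$ with $k=K(n)$, and let $\mu$ be concentrated on $x0^\infty$. The strings $0^n10^k1$, over all $n$ and $k$, form a decidable prefix-free set, so the coding theorem gives $-\log_2M(x)=K(n,k)+O(1)$. The standard identity $K(n,K(n))=K(n)+O(1)$ [SUV17] then gives $d_\mu(x)=-k+O(1)$. A machine that reads the condition up to its second $1$ can output a code of $\mu$ together with $\lceil d_\mu(x)\rceil$, using $O(1)$ program bits. So Corollary 5 gives a constant, while the bound of Theorem 1 is at least $K(K(n))-O(1)$ and tends to infinity.
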